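# Soundness and Completeness of SIFT: A Simple, Local Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The SIFT algorithm of Gösgens, Jansen, and Geffner learns lifted STRIPS models, predicates included, from action traces. Their main theorem says that the learned instance accepts the traces and rejects an observed action wherever the hidden instance rejects it along them. The published proof seeks a copy of the whole hidden domain inside the learned one. We give a proof that follows one violated precondition and one connected component of a graph. It uses no auxiliary theorem, drops two of the three hypotheses on the traces, and covers static predicates without an extra construction. It also avoids a step of the published proof that fails on an example with two objects. The same example settles how the definitions must treat atoms that the traces never change.

## Introduction

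Proving that a model learned from action traces is correct requires comparing two models with no predicates in common. For SIFT, this comparison is Theorem 15 of Gösgens, Jansen, and Geffner (2024), henceforth GJG. Their argument is global. They show that the traces determine the values of all relevant atoms (their Theorem 12) and that every hidden predicate passes the learner's test (their Theorem 17). They then use a completeness assumption on the traces to match each hidden predicate with a learned one, up to negation, and to transfer the preconditions. Static predicates are handled separately.

In this work, we show that no such matching is needed. An action is rejected because of a single precondition, so it suffices to copy that precondition on the tuples of objects connected to it through the traces. The proof rests on the fact that *two bits that flip at the same moments are always equal or always opposite*.

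The published argument is also brief, but the matching that it asserts can fail. The local argument is complete, relies only on the definitions, and needs fewer hypotheses.

We begin with an example, related work, and background. We then recall the learner, state the theorem and an extension, and close with a discussion. The full proofs are in the Appendix.

## Preview

Let $p(x)$ mean that lamp $x$ is lit, and consider four actions, written as preconditions $\to$ effects:

$$
\begin{aligned}
on(x)&:\ \neg p(x)\to p(x), &\qquad read(x)&:\ p(x)\to\emptyset,\\
\mathit{off}(x)&:\ p(x)\to\neg p(x), & nap(x)&:\ \neg p(x)\to\emptyset .
\end{aligned}
$$

Initially lamp 1 is dark and lamp 2 is lit. The learner sees the prefixes of

$$nap(1),\ nap(1),\ read(2),\ read(2),\ on(1),\ \mathit{off}(2),\ read(1),\ nap(2).$$

SIFT finds a predicate $e(x)$ that is changed by $on(x)$ and $\mathit{off}(x)$, just as $p(x)$ is. But no lamp is switched twice, so nothing reveals that the two effects are opposite, and GJG's procedure makes both positive. Thus $e(x)$ means that $x$ has been switched. It is false at $read(2)$ and true at $read(1)$, so neither $e(x)$ nor $\neg e(x)$ becomes a precondition of $read$. The published proof claims that one of them does.

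Yet SIFT does reject $read(1)$ in the initial state. It also finds a predicate $g(x)$ changed by $on(x)$ alone, and $g(1)$ tracks $p(1)$. We will see that a partial copy of this kind always exists.

## Related Work

**SIFT:** The learner and the theorem are due to GJG, who build on LOCM (Cresswell, McCluskey, and West 2013). The observation that the true signs of the effects pass the learner's test is also theirs, and we check it directly where it is used. Later work extends the approach to actions with missing arguments (Jansen, Gösgens, and Geffner 2025; Gösgens, Jansen, and Geffner 2026). We know of no other proof of the theorem.

**Regions:** Petri net synthesis recovers hidden Boolean variables, called regions, from observed behavior (Ehrenfeucht and Rozenberg 1990; Badouel, Bernardinello, and Darondeau 2015). Finding one variable for each forbidden event is standard there, and minimal regions are known to suffice (Bernardinello 1993). Our use of a connected component is a lifted analogue. Propagating a sign through a connected graph is classical too (Harary 1953). No result from these works is assumed.

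**Safe learning:** When states are observed, keeping every precondition that the data do not refute gives models whose plans are valid in the hidden domain (Stern and Juba 2017; Juba, Le, and Stern 2021). Theorem 6 is a guarantee of this type without observed states.

## Background

An instance $P=\langle D,I\rangle$ of STRIPS with negation has a domain $D$ and an initial state $I$. The preconditions and effects of a schema $a(x)$ are literals over atoms $p(t[x])$. As in GJG's representation, $t$ is a tuple of distinct argument positions, and $t[x]$ lists the arguments at those positions.

States are sets of ground literals. A ground action is applicable in a state that contains its preconditions. Applying it adds its effects and removes their complements. In the hidden instance, each atom has one truth value in each state.

**Assumption 1.** The hidden domain is *well-formed*: every action has the complement of each of its effects as a precondition.

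Hence an applicable action has no complementary effects, and it *flips* exactly the atoms in its effects.

### Traces

Throughout, $T$ is a set of *traces*, that is, action sequences applicable in $I$. The learner sees the actions and knows that the traces start in the same state. It may also be told other equalities between their states, in which case the traces are *extended*.

GJG call $T$ *complete* if, in addition, it affects every predicate and $I$ has exactly the atoms mentioned by its actions. We need neither of these two conditions.

## Formulation

The next two definitions restate the candidate predicates of SIFT and the test applied to them.

**Definition 1 (Features).** An *action pattern* $a[t]$ of arity $k$ pairs an action name $a$ from $T$ with a tuple $t$ of $k$ distinct argument positions. A *feature* $f=\langle k,B\rangle$ is given by a non-empty set $B$ of patterns of arity $k$. An action $a(o)$ in $T$ *touches* the atom $f(v)$ through $a[t]$ if $a[t]\in B$ and $t[o]=v$. The atom is *active* if some action in $T$ touches it.

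**Definition 2 (Consistency).** A feature $f$ is *consistent* if its patterns can be given signs in $\{0,1\}$ so that the following hold for every atom $f(v)$.

- **C1.** All patterns through which one action touches $f(v)$ have the same sign. An occurrence of that action is called a *touch* with that sign.
- **C2.** Successive touches in a trace have opposite signs.
- **C3.** On traces leaving a common state, the first touches after it have equal signs. On traces entering a common state, the last touches before it have equal signs.
- **C4.** If two subtraces have the same start and the same end, and only one contains touches, then its first and last touches have opposite signs.

C2 and C3 are GJG's constraints for consecutive and fork patterns, and C1 and C4 are their border conditions. SIFT keeps every consistent feature with one solution of these constraints. We allow this solution to be arbitrary.

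## From Features to Domains

Let $f$ be consistent and $f(v)$ active. By C3, the traces that touch $f(v)$ all do so first with the same sign. The atom starts with the opposite value, and each touch sets it to the sign of that touch. By C2, *an active atom flips exactly when it is touched*.

**Definition 3 (Learned domain).** The predicates of $D_T$ are the consistent features $f=\langle k,B\rangle$. Each action name $a$ in $T$ has a schema $a(x)$ with:

- the effect $f(t[x])$ or $\neg f(t[x])$ for each $a[t]\in B$, according to whether its sign is 1 or 0;
- the precondition $f(t[x])$, respectively $\neg f(t[x])$, if $f(t[o])$ is active for some $a(o)$ in $T$ and is true, respectively false, just before every occurrence of every such $a(o)$.

**Definition 4 (Learned instance).** In $P_T=\langle D_T,I_T\rangle$, the state $I_T$ contains the initial literal of each active atom. It also contains each literal on an inactive atom that is a precondition in $D_T$ of some action in $T$.

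These are GJG's Definitions 10 and 13, with two points about inactive atoms made explicit. First, an inactive atom has no value when the preconditions are computed, so it refutes none. Second, if the learned preconditions call for both literals of an inactive atom, $I_T$ keeps both. Whenever GJG's propagation gives each atom a single value, as their Definition 13 presupposes, $I_T$ is exactly their initial state. Otherwise, $P_T$ is still an ordinary STRIPS instance once $\neg f$ is read as a predicate of its own.

Both points agree with GJG's validation procedure, where a precondition fails only if it is found to be false. The example below shows that the theorem requires them.

**Theorem 5 (Soundness and completeness).** *Let $T$ be any set of plain or extended traces from the initial state of $P$, and let $\tau\in T$. Then:*

1. *$\tau$ is applicable in the initial state of $P_T$.*
2. *If an action $a(o)$ appearing in $T$ is not applicable after $\tau$ in $P$, it is not applicable after $\tau$ in $P_T$.*

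GJG's Theorem 15 is the case where $T$ is complete and $D$ has no static predicates.

Part 1 is immediate from the definitions. For part 2, take an atom $p(u)$ on which $a(o)$ fails, and link the effect patterns of $p$ to the tuples on which they act in $T$. The patterns connected to $u$ form a feature $f$ whose active atoms flip together with those of $p$. By connectivity, $f$ agrees with $p$ on all of them or disagrees on all of them. In both cases the failing precondition is learned.

**Example.** The lamp traces are complete in GJG's sense. By C2, the repeated actions exclude every feature with a $read$ or $nap$ pattern. This leaves nullary features and three unary ones:

$$e=\langle1,\{on[1],\mathit{off}[1]\}\rangle,\qquad g=\langle1,\{on[1]\}\rangle,\qquad h=\langle1,\{\mathit{off}[1]\}\rangle.$$

GJG's procedure gives all these patterns sign 1. The atoms $g(2)$ and $h(1)$ are inactive.

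For the theorem to hold, some precondition of $read(1)$ must fail initially and hold after $\mathit{off}(2)$. It cannot be nullary, since $read(2)$ occurs before any switching. It cannot involve $e$, as seen in the Preview, or $h$, since $h(1)$ never changes. So $read(x)$ must have the precondition $g(x)$. Likewise, $nap(1)$ must be accepted initially and rejected at the end, where $nap(2)$ occurs. This forces the precondition $\neg g(x)$ on $nap(x)$.

The actions $read(2)$ and $nap(2)$ now require $g(2)$ and $\neg g(2)$. The theorem would therefore be false if inactive atoms could refute preconditions, or if each had to receive a single value.

### Static Predicates

Theorem 5 covers static predicates as it stands, since an action that appears in $T$ never fails on a static precondition. GJG also add a static precondition $p_a(x)$ to each schema, with $p_a(o)$ true exactly when $a(o)$ appears in $T$. This only disables actions outside $T$, so the theorem holds with it too.

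## Generalization

The argument also applies to sequences that were never observed.

**Theorem 6 (Safety).** *If a sequence of actions appearing in $T$ is applicable in $P_T$, then it is applicable in $P$.*

With the predicates $p_a$ added, every sequence applicable in $P_T$ is thus applicable in $P$.

## Discussion

The correctness of SIFT on its input does not depend on recovering the hidden predicates, which the traces may fail to determine. Each failure of an action is explained by one connected piece of one predicate. The proof also shows that features with a disconnected graph of patterns and tuples can be discarded without losing Theorems 5 and 6. Our statements concern the published definitions of SIFT and the instance that generated the traces. Equivalence on other instances is a separate question.

## Appendix

**Proof of Theorem 5.** *Part 1.* Along $\tau$, the effects of $D_T$ give the active atoms the values used in Definition 3 and leave the inactive atoms alone. So preconditions on active atoms hold by Definition 3, and those on inactive atoms hold by Definition 4.

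*Part 2.* Let $\ell(x)$, a literal on $p(t[x])$, be a precondition of $a(x)$ in $D$ such that $\ell(o)$ is false after $\tau$. Put $u=t[o]$. Since $\ell(o)$ is true where $a(o)$ occurs, some action in $T$ flips $p(u)$.

Form a graph by joining the pattern $b[r]$ to the tuple $r[o']$ whenever $b(o')$ appears in $T$ and $b(x)$ has an effect on $p(r[x])$ in $D$. Let $B$ and $V$ be the patterns and tuples in the connected component of $u$. Then $B\neq\emptyset$, so $f=\langle |u|,B\rangle$ is a feature. Its active atoms are the $f(v)$ with $v\in V$, and

$$\text{for } v\in V,\ \text{ an action in } T \text{ touches } f(v) \text{ if and only if it flips } p(v). \tag{$*$}$$

Give each pattern in $B$ the sign of its effect in $D$. The sign of a touch of $f(v)$ is then the new value of $p(v)$, which gives C1. By $(*)$, the value of $p(v)$ in any state equals the sign of the preceding touch and is opposite to the sign of the next one. This gives C2 and C3. It gives C4 too, since a subtrace without touches has the same value of $p(v)$ at both ends. So $f$ is a predicate of $D_T$, possibly with other signs.

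By $(*)$, for $v\in V$ the atoms $f(v)$ and $p(v)$ flip together, so their exclusive or $d(v)$ keeps its initial value. If $v$ is adjacent to $b[r]$, evaluate $d(v)$ just after an action that yields this edge. It is the exclusive or of the learned and hidden signs of $b[r]$. Thus all neighbors of a pattern have the same $d$, and by connectivity $d$ is constant on $V$.

Obtain $\ell'(x)$ from $\ell(x)$ by replacing $p$ with $f$ if $d=0$, and with $\neg f$ if $d=1$. Then $\ell'(o')$ and $\ell(o')$ agree along the traces whenever $f(t[o'])$ is active. Hence $\ell'(o')$ holds before every occurrence of such an action $a(o')$, and $a(o)$ is one of these actions. By Definition 3, $\ell'(x)$ is a precondition of $a(x)$ in $D_T$. After $\tau$, the literal $\ell'(o)$ is false because $\ell(o)$ is. ∎

**Proof of Theorem 6.** Every touch in $T$ flips its atom, so Definition 3 makes $D_T$ well-formed. Active atoms therefore flip exactly when touched along any sequence of actions from $T$ that is applicable in $P_T$. The proof of part 2 then holds verbatim for any such sequence $\tau$ that is also applicable in $P$. A shortest counterexample to the theorem would consist of such a $\tau$ followed by an action from $T$ that is applicable in $P_T$ but not in $P$, which that proof excludes. ∎
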